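\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\NI}{\mathrm{NI}}
\newcommand{\ID}{\mathrm{ID}}

\begin{document}

\title{Multidimensional Contests with Withheld Prizes:\\ Optimal Tie Payments and the Worst-Case Cost of Neutrality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two players with linear costs compete in $n\geq2$ simultaneous Tullock battles with discriminatory power $r\leq1/n$. Fan, Kuang, and Lu (2026) show that a prize rule that ignores the players' identities can forfeit up to half of total effort when the whole budget must be paid. We let the organizer withhold part of the budget. The worst-case loss, over all cost ratios and all $r\leq1/n$, is then exactly $1-(n-1)^{1-1/n}/n$, which is of order $(\ln n)/n$. At each such $r$, the best neutral rule secures the fraction $r^r(1-r)^{1-r}$ of the effort under their optimal headstart, and this fraction is sharp. With unequal costs, some optimal neutral rule pays less than $r$ to any player without a majority. If instead the prize must go whole to one player without a lottery, the worst-case loss is $1-1/n$, even when the rule may depend on which battles are won.
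\end{abstract}

\section{Introduction}

A sponsor who compares two firms along several technological dimensions must decide what to pay when neither is clearly ahead. The sponsor can divide the prize, or pay each firm a small amount and leave the rest unspent. Both options are neutral, because the same record earns the same reward. We ask how much effort neutrality must sacrifice once the second option is available.

Our starting point is the model of Fan, Kuang, and Lu (2026, hereafter FKL). Two contestants with different marginal costs fight $n$ simultaneous Tullock battles, and the organizer maximizes total effort. FKL require the prizes to exhaust the budget. Their optimal neutral rule divides the prize equally unless one player wins by enough, and their optimal identity-dependent rule gives the weaker player a headstart. For discriminatory power $r\leq1/n$, the ratio of the two efforts falls from one to one half as asymmetry grows. The limit is one half for every $n\geq2$.

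We keep this environment but require only that payments not exceed the budget. The game is then no longer equivalent to a constant-sum game, and the prize rule affects who wins the battles. We first show that equilibrium remains unique and pure for $r\leq1/n$, and that this bound is now sharp even for neutral rules. All our design results concern this domain.

Our main result, Theorem~\ref{thm:cost}, determines how far the factor one half can be improved. Let
\[
h(r)=r^r(1-r)^{1-r}.
\]
At every cost ratio, we construct a neutral rule that elicits at least $h(r)$ times the effort under FKL's optimal headstart. No larger factor is possible. If identity-dependent rules may also withhold money, the worst-case proportional loss from neutrality is exactly $1-h(1/n)$. This is $50\%$ with two battles, $33.6\%$ with seven, and $5.4\%$ with one hundred.

We also find the form of an optimal neutral rule when costs differ (Theorem~\ref{thm:form}). It either pays less than $r$ after a tie, or pays nothing after a tie and a partial prize at one boundary score. An equal split is wasteful because every dollar promised to a tied player reduces the stronger player's gain from a clear win. When $r$ is small, a modest tie payment already keeps the weaker player a serious threat.

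Finally, the loss can exceed one half if the prize cannot be divided, withheld, or assigned by lot. The best neutral rule then lets a designated battle settle close scores, and the worst-case loss is $1-1/n$ (Theorem~\ref{thm:whole}). With many battles, the worst-case cost of neutrality is therefore close to zero, one half, or one, according to what the organizer may do after a tie.

\medskip
\noindent\textbf{Related literature.}
FKL is the closest paper. We take from it the model, the tie-margin and headstart rules, and the method of working with prize increments. It builds on Klumpp and Polborn (2006). Kuang and Lu (2026) analyze the mixed equilibria of neutral rules for $r\leq1$. These papers impose budget balance and use the resulting interchangeability of equilibria, which is unavailable here. Lu et al.\ (2024) optimize a grand prize for winning both of two battles at $r=1$. That prize goes unpaid after a tie, so their scheme is a two-battle precursor of our rules.

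Leaving a prize unpaid after a close result is an established idea. Winning margins in tournaments go back to Nalebuff and Stiglitz (1983); see also Imhof and Kr\"akel (2014). Cohen and Sela (2007) and Gelder, Kovenock, and Roberson (2022) study tie payments in all-pay contests. Deng, Wang, and Wu (2018) and Vesperoni and Y{\i}ld{\i}zparlak (2019) study success functions with draws, and Goel and Goyal (2023) optimize tie-breaking. In these models each player chooses a single effort. Our contribution is to optimize over all monotone schedules for $n$ battles and to obtain sharp comparisons between neutral and identity-dependent design. Theorem~\ref{thm:whole} applies the theorem of Erd\H{o}s, Ko, and Rado (1961). Its winning sets form a family familiar from Erd\H{o}s, Frankl, and Katona (1985).

\section{Model}

Risk-neutral players $A$ and $B$ simultaneously choose efforts $x_{i(j)}\geq0$ in battles $j\in\mathcal N=\{1,\ldots,n\}$, where $n\geq2$. Player $i$ pays $c_i\sum_jx_{i(j)}$, with $c_i>0$ and $\kappa=c_B/c_A\geq1$. He wins battle $j$ with probability $x_{i(j)}^r/(x_{A(j)}^r+x_{B(j)}^r)$, read as $1/2$ if both efforts vanish. Given the efforts, battles are independent. Mixed strategies are allowed.

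\paragraph{Prize allocation rules.}
The organizer commits to paying player $i$ the amount $v^i(k)$ for $k$ victories. She maximizes expected total effort $\mathbf{TE}$ and places no value on unspent money.

\begin{assumption}\label{ass}
Each $v^i$ is nonnegative, nondecreasing, and nonconstant, and $v^A(k)+v^B(n-k)\leq1$ for all $k$.
\end{assumption}

Such a rule is \textbf{feasible}.\footnote{Constant schedules can be ignored. A player with such a schedule exerts no effort, and any positive effort by the opponent can then be profitably halved.} It is \textbf{neutral}, or identity-independent, if $v^A=v^B=v$. It is \textbf{balanced} if the budget constraint always binds, as in FKL.

We measure effort by $E=c_A\mathbf{TE}/(nr)$. Let $E_\NI$ and $E_\ID$ be its optimal equilibrium values over neutral feasible rules and over all feasible rules. Let $E^b_\NI$ and $E^b_\ID$ be the corresponding values over balanced rules.

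\section{Pure-strategy equilibrium}

Suppose that $A$ wins each battle with probability $p$. Throughout, $q=1-p$, $z=\ln(p/q)$, $m=n-1$, and $\theta_k=\binom mkp^kq^{m-k}$. With $\Delta v^i(k)=v^i(k+1)-v^i(k)$, the players' \emph{prize spreads} are
\[
V_A=\sum_{k=0}^m\theta_k\Delta v^A(k),\qquad
V_B=\sum_{k=0}^m\theta_{m-k}\Delta v^B(k).
\]
Put $\bar z=r\ln\kappa$ and $s(z)=e^{-(z-\bar z)/r}$, so that $s(z)/\kappa=e^{-z/r}$.

\begin{proposition}[Existence, uniqueness, and sharpness]\label{prop:eq}
(i) Let $0<r\leq1/n$. Any two nondecreasing, nonconstant schedules induce a unique Nash equilibrium. It is pure, and player $i$ exerts $rpqV_i/c_i$ in every battle, where $z$ is the unique solution of
\begin{equation}\label{eq:fix}
V_B/V_A=s(z).
\end{equation}
(ii) If $r>1/n$, the neutral feasible rule $v(k)=\mathbf 1\{k=n\}$ has no pure equilibrium for sufficiently large $\kappa$.
\end{proposition}

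Appendix~\ref{app:eq} proves this by showing that payoffs are concave in the whole effort vector and that the first-order conditions define a contraction. Equilibrium effort is
\begin{equation}\label{eq:E}
E=pq\left(V_A+\frac{V_B}{\kappa}\right)
=pqV_A(1+e^{-z/r})
=pq(V_A+V_B)\frac{1+e^{-z/r}}{1+s(z)}.
\end{equation}
A balanced rule has $V_A=V_B$ and hence $z=\bar z$. Withholding lets the organizer separate the two spreads without naming a player.

\section{Optimal prize design}

We assume $0<r\leq1/n$ throughout this section.

\subsection{Identity-independent prize design}

\begin{definition}
For an integer $n/2<T\leq n$ and $t\in[0,1/2]$, the \textbf{tie-margin rule with tie payment $t$}, denoted $v_{T,t}$, pays $1$ for at least $T$ victories, $0$ for at most $n-T$ victories, and $t$ otherwise.
\end{definition}

These rules are feasible, and FKL's are those with $t=1/2$. If $T=(n+1)/2$, no tie can occur and the rule is simple majority for every $t$.

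Write $g_k=\theta_k+\theta_{m-k}$ and $H_a=\tanh(az/2)$. For $k\geq m/2$, let $d=2k-m$, so that $\theta_{m-k}/\theta_k=e^{-dz}$. The rule $v_{k+1,t}$ places the increment $1-t$ at $k$ and the increment $t$ at $m-k$. Thus $V_A+V_B=g_k$, and \eqref{eq:fix} becomes
\begin{equation}\label{eq:t}
(1-2t)H_d=y(z),\qquad y(z)\equiv\frac{1-s(z)}{1+s(z)}.
\end{equation}
We call $(k,z)$ \emph{implementable} if $e^{-dz}\leq s(z)\leq1$, or equivalently $0\leq y(z)\leq H_d$. In that case some $t\in[0,1/2]$ solves \eqref{eq:t}, and $v_{k+1,t}$ has equilibrium $z$ and effort
\begin{equation}\label{eq:R}
R_k(z)\equiv pq\,g_k\,\frac{1+e^{-z/r}}{1+s(z)}.
\end{equation}
FKL's Theorem~2 says that $E^b_\NI=\max_kR_k(\bar z)$, and that $v_{k+1,1/2}$ attains this value exactly when $k$ maximizes $g_k$ at $\bar z$.

\begin{theorem}\label{thm:form}
Let $0<r\leq1/n$ and $\kappa>1$.

(i) Some optimal neutral rule is either $v_{T,t}$ with $0\leq t<r$, or a convex combination of $v_{T,0}$ and $v_{T+1,0}$.

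(ii) If a rule $v_{T,1/2}$ with $T>(n+1)/2$ is optimal among balanced neutral rules, then $E_\NI>E^b_\NI$. In particular, $E_\NI>E^b_\NI$ whenever $n$ is even.
\end{theorem}

Lowering $t$ moves incentives from the weaker player to the stronger one, whose effort is cheaper. It also makes the battles more lopsided. The proof, in Appendix~\ref{app:form}, shows that at a threshold maximizing $g_k$, total effort keeps rising at least until $t$ falls below $r$.

\subsection{Identity-dependent prize design}

A fair comparison must allow identity-dependent rules to withhold money too. Define
\[
\phi(z)=pq\max_k\theta_k,\qquad \Phi(z)=\phi(z)(1+e^{-z/r}).
\]
The function $\phi$ is even, and the maximum is attained at the binomial mode $k=\lfloor np\rfloor$. FKL's Theorem~3 gives $E^b_\ID=\Phi(\bar z)$. This is attained by the headstart rule that pays the prize to $A$ if he wins more than $np$ battles, with $p$ evaluated at $\bar z$, and to $B$ otherwise.

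\begin{lemma}\label{lem:phi}
(i) $|\ln\phi(z)-\ln\phi(z')|\leq|z-z'|$ for all $z,z'$.

(ii) If $0\leq z\leq z'$, then $\phi(z')\leq e^{1/(2n)}\phi(z)$.
\end{lemma}

The proof is in Appendix~\ref{app:phi}.

\begin{proposition}\label{prop:ID}
For $0<r\leq1/n$, we have $E_\ID=\max_{z\geq\bar z}\Phi(z)$. The optimum is attained by a headstart rule in which $B$'s prize may be scaled down.
\end{proposition}

\begin{proof}
The maximum exists because $\Phi(z)\to0$ as $z\to\infty$. Given $z\geq\bar z$, pay $1$ to $A$ if he wins more than $np$ battles, and otherwise pay $s(z)$ to $B$. Then $z$ solves \eqref{eq:fix} and $E=\Phi(z)$.

Conversely, let a feasible rule have equilibrium $z$. Both spreads are at most $\max_k\theta_k$, so \eqref{eq:fix} and \eqref{eq:E} give
\[
E\leq\Phi(z)\qquad\text{and}\qquad E\leq\phi(z)(1+e^{z/r})/\kappa.
\]
The first bound covers $z\geq\bar z$. If $z\leq-\bar z$, the second gives $E\leq\Phi(-z)$. On $[0,\infty)$, the logarithmic derivative of $1+e^{z/r}$ is at least $1/(2r)\geq1$, so $\phi(z)(1+e^{z/r})$ is nondecreasing there by Lemma~\ref{lem:phi}(i). For $|z|<\bar z$, we therefore have $E\leq\phi(|z|)(1+e^{|z|/r})/\kappa\leq\Phi(\bar z)$.
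\end{proof}

\subsection{The cost of neutrality}

By FKL's Proposition~7, $E^b_\NI/E^b_\ID$ decreases to $1/2$ as $\kappa\to\infty$. Our main theorem gives the counterparts of this constant when money can be withheld.

\begin{theorem}[Worst-case cost of neutrality]\label{thm:cost}
Let $n\geq2$, $0<r\leq1/n$, and $h(r)=r^r(1-r)^{1-r}$.

(i) For every cost ratio, $E_\NI\geq h(r)E^b_\ID$.

(ii) For every cost ratio, $E_\NI\geq h(1/n)E_\ID$.

(iii) As $\kappa\to\infty$, both $E_\NI/E^b_\ID$ and $E_\NI/E_\ID$ tend to $h(r)$, and every selection of optimal neutral rules converges to $v_{n,r}$.

\noindent Consequently,
\[
\sup_{0<r\leq1/n,\ \kappa\geq1}\left(1-\frac{E_\NI}{E_\ID}\right)
=1-\frac{(n-1)^{1-1/n}}{n}\sim\frac{\ln n}{n}\qquad(n\to\infty).
\]
\end{theorem}

The constant has a simple source. Under extreme asymmetry, almost all effort comes from $A$, who works to avoid losing a single battle. Under $v_{n,t}$, that loss costs him $1-t$. Player $B$'s effort relative to $A$'s is proportional to $t/(1-t)$, so the chance of the loss is proportional to $[t/(1-t)]^r$. The product $t^r(1-t)^{1-r}$ equals $1/2$ at the equal split and peaks at $t=r$. In this limit, withholding multiplies FKL's optimal neutral effort by $2h(r)$, which approaches two as $r\to0$.

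At moderate cost ratios, $B$'s effort also matters and the best threshold moves with the tie payment. The next lemma handles all cost ratios at once.

\begin{lemma}\label{lem:construct}
For every $\kappa\geq1$ and $\tau\in[r,1/n]$, some rule $v_{T,t}$ has an equilibrium with
\[
\bar z\leq z\leq\bar z+\tau\ln\frac{1-\tau}{\tau},\qquad
E\geq(1-\tau)\left(1+\frac1\kappa\right)\phi(z).
\]
\end{lemma}

Appendix~\ref{app:construct} gives the construction.

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(i) Apply Lemma~\ref{lem:construct} with $\tau=r$. Lemma~\ref{lem:phi}(i) gives $\phi(z)\geq[r/(1-r)]^r\phi(\bar z)$, and hence $E\geq h(r)\Phi(\bar z)$.

(ii) By Proposition~\ref{prop:ID}, $E_\ID\leq(1+1/\kappa)\phi(z_1)$ for some $z_1\geq\bar z$. If $n=2$, the rule $v_{2,1/2}$ yields $pq(1+1/\kappa)/2$, evaluated at $\bar z$. This is at least $E_\ID/2$, because $\phi\leq pq$ and $pq$ decreases on $z\geq0$.

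If $n\geq3$, apply Lemma~\ref{lem:construct} with $\tau=1/n$. We have $\phi(z)\geq(n-1)^{-1/n}\phi(z_1)$. For $z_1\leq z$ this follows from Lemma~\ref{lem:phi}(i). For $z_1>z$ it follows from Lemma~\ref{lem:phi}(ii) and $\ln(n-1)>1/2$. Therefore $E\geq(1-1/n)(n-1)^{-1/n}E_\ID=h(1/n)E_\ID$.

(iii) Equation \eqref{eq:fix} can be written as $q/p=[V_B/(\kappa V_A)]^r$. Substituting in \eqref{eq:E} gives
\begin{equation}\label{eq:CD}
\kappa^rE=p^2V_A^{1-r}V_B^r+\kappa^{r-1}pqV_B.
\end{equation}
Every neutral feasible rule satisfies $V_A+V_B\leq\max_kg_k\leq1$. For the last inequality, $g_k$ is a sum of probabilities of disjoint events unless $k=m/2$, and $\theta_{m/2}\leq\binom m{m/2}2^{-m}\leq1/2$ for even $m\geq2$. The weighted arithmetic--geometric mean inequality now gives $V_A^{1-r}V_B^r\leq h(r)$, with equality only at $(V_A,V_B)=(1-r,r)$. Hence $\kappa^rE_\NI\leq h(r)+\kappa^{r-1}/4$.

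Moreover, $\kappa^r\Phi(\bar z)\to1$. For large $z$, $\phi=p^nq$ is decreasing, so $E_\ID=E^b_\ID$ for large $\kappa$. Together with (i), this proves both limits. Along optimal rules, \eqref{eq:CD} then forces $p\to1$ and $(V_A,V_B)\to(1-r,r)$. Thus $\Delta v(m)\to1-r$ and $\Delta v(0)\to r$. Since $v$ is nondecreasing with values in $[0,1]$, it converges to $v_{n,r}$.

The final formula follows from (ii) and from (iii) at $r=1/n$.
\end{proof}

\begin{example}[Seven battles]
Let $n=7$, $r=1/7$, and $\kappa=(7/3)^7$, so that $p=0.7$ under every balanced rule. FKL find that the best balanced neutral rule, $v_{5,1/2}$, retains $29/49\approx59.2\%$ of the headstart effort $\Phi(\bar z)\approx0.06825$.

Now take $k=5$ and $p=7/9$. Then $s=(2/3)^7$ exceeds $e^{-dz}=(2/7)^4$, and \eqref{eq:t} gives $t\approx0.049$. The resulting rule pays the whole prize for six or seven victories and about five percent of it for two to five victories. By \eqref{eq:R}, its effort is approximately $0.06239$, or $91.4\%$ of the headstart effort. Neutral effort rises by $54\%$ within the same budget.
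\end{example}

\subsection{Indivisible prizes}

FKL note that prize shares can be interpreted as chances of winning an indivisible prize. Suppose that lotteries are not allowed and the prize must be awarded. For even $n$, no neutral rule based on counts can do this, so we let the rule depend on the set of battles won.

\begin{definition}
A \textbf{decisive rule} is a nondecreasing, nonconstant map $f:2^{\mathcal N}\to\{0,1\}$. If $A$ wins exactly the battles in $S$, he receives $f(S)$ and $B$ receives $1-f(S)$. The rule is neutral if $f(S)+f(\mathcal N\setminus S)=1$ for all $S$.
\end{definition}

Call the absolute difference between the players' victory counts the \emph{lead}.

\begin{theorem}\label{thm:whole}
Let $0<r\leq1/n$. Every decisive rule has a unique equilibrium, and the largest effort over these rules is $E^b_\ID$. Among neutral decisive rules, the following is optimal: if the lead $\ell$ satisfies
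\begin{equation}\label{eq:lead}
\ell\leq n\tanh(\bar z/2)\tanh(\ell\bar z/2),
\end{equation}
the winner of battle $1$ takes the prize, and otherwise the leader does. Its effort exceeds $E^b_\ID/n$, and its ratio to $E^b_\ID$ tends to $1/n$ as $\kappa\to\infty$.
\end{theorem}

A very weak player can hope for only one victory. A neutral decisive rule can reward a lone victory in at most one battle, so the stronger player has only that battle to defend. Appendix~\ref{app:whole} gives the proof.

\section{Concluding remarks}

For $r\leq1/n$, the worst-case loss of one half from neutrality reflects the obligation to divide the whole prize. Permission to withhold reduces it to $1-h(1/n)$, and an obligation to name a single winner without a lottery raises it to $1-1/n$.

The gains from withholding rely on the organizer's commitment to leave money unpaid. Theorem~\ref{thm:form} identifies the form of an optimal rule but gives no closed formula for its payments at finite cost ratios. We have also not treated design for $r>1/n$, where Proposition~\ref{prop:eq} shows that pure equilibria can fail to exist.

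\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:eq}}\label{app:eq}

For use in Theorem~\ref{thm:whole}, we allow each prize to be a nondecreasing function of the set of battles won. We assume that each battle affects each player's prize for some outcome of the other battles. Nonconstant count schedules have this property.

\textbf{Step 1: Concavity.} Let $r\leq1/n$. Fix a player, the opponent's effort vector, and the set $J$ of battles in which the player's effort $x_j$ is positive. His expected prize $W$ is smooth in $(x_j)_{j\in J}$. Let $p_j$ be his probability of winning battle $j$, and let $D_j\geq0$ be his expected gain from winning it. Then
\[
M_j\equiv x_j\partial_jW=rp_j(1-p_j)D_j.
\]
For $l\neq j$, we can write $D_j=p_lD'+(1-p_l)D''$ with $D',D''\geq0$ independent of $p_l$. Hence $|x_l\partial_lD_j|=rp_l(1-p_l)|D'-D''|\leq rD_j$. The symmetric matrix $K_{jl}=x_jx_l\partial_j\partial_lW$ therefore has $K_{jj}=[r(1-2p_j)-1]M_j$ and $|K_{jl}|\leq rM_j$ for $l\neq j$. Since $nr\leq1$,
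\begin{equation}\label{eq:dd}
K_{jj}+\sum_{l\in J\setminus\{j\}}|K_{jl}|\leq-2rp_jM_j\leq0.
\end{equation}
Thus $K$ is negative semidefinite.

The set $J$ is constant on the interior of any segment in $\mathbb R^n_+$. At an endpoint, each winning probability is at most its limit along the segment. By monotonicity, the same is true of $W$. Hence $W$ is concave on all of $\mathbb R^n_+$, and so is its average over any mixed strategy of the opponent.

\textbf{Step 2: Equilibria are pure.} Suppose that two distinct vectors are best responses to a mixed strategy. By concavity, the whole segment between them is optimal. At its midpoint, the first-order conditions give $\mathbb E[M_j]=c_ix_j>0$ for all $j\in J$. Differentiation under the expectation is valid because $M$ and $K$ are uniformly bounded. Averaging \eqref{eq:dd} shows that $\mathbb E[K]$ is strictly diagonally dominant with negative diagonal, and so negative definite. The direction of the segment is supported on $J$, so the payoff cannot be constant along it. This contradiction shows that best responses are unique, and hence that every equilibrium is pure.

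\textbf{Step 3: Existence and uniqueness.} For every $r>0$, all efforts in a pure equilibrium are positive, by the argument of FKL's Lemma~1. An unopposed positive effort could be reduced, so every winning probability is interior. All gains $D^i_j$ are then positive, and a battle with two zero efforts would invite a small positive one.

Now let $p_j$ denote $A$'s winning probability and $z_j$ its log-odds. The first-order conditions $c_ix_{i(j)}=rp_j(1-p_j)D^i_j$ imply
\begin{equation}\label{eq:sys}
z_j=\bar z+r\ln(D^A_j/D^B_j),\qquad j\in\mathcal N.
\end{equation}
Neither $D^A_j$ nor $D^B_j$ depends on $z_j$. For $l\neq j$, the representation in Step 1 gives $\partial\ln D^i_j/\partial z_l\in[-p_l,1-p_l]$ for both players. For $r\leq1/n$, the right side of \eqref{eq:sys} is therefore a contraction in the maximum norm, with modulus at most $r(n-1)<1$. Its unique fixed point determines positive efforts that satisfy the first-order conditions. They form an equilibrium by Step 1. For count schedules, symmetry across battles and uniqueness make all $z_j$ equal, and \eqref{eq:sys} reduces to \eqref{eq:fix}. This proves (i).

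\textbf{Step 4: Sharpness.} Under $v(k)=\mathbf 1\{k=n\}$, equation \eqref{eq:sys} reads $(1+r)z_j=\bar z+r\sum_lz_l$. A pure equilibrium thus has a common $z$, with $(1-rm)z=\bar z$. The payoffs $p^n(1-nrq)$ and $q^n(1-nrp)$ must be nonnegative, so $\max\{p,q\}\leq1/(nr)$. If $r>1/n$, this bounds $|z|$ and hence $\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:form}}\label{app:form}

\begin{lemma}\label{lem:slope}
Let $z>0$, let $k\geq m/2$ maximize $g_k$ at $z$, and let $d=2k-m$. If $y(z)\leq(1-2r)H_d$, then $R_k'(z)>0$.
\end{lemma}

\begin{proof}
We have $g_k=2\binom mk(pq)^{m/2}\cosh(dz/2)$ and $pq=1/[4\cosh^2(z/2)]$. With $N=1/r\geq n$, differentiating \eqref{eq:R} gives
\begin{align*}
2(\ln R_k)'&=dH_d-(n+1)H_1+N(H_N-y)\\
&\geq N(H_N-H_d)+(d+2)H_d-(n+1)H_1\\
&\geq n(H_n-H_d)+(d+2)H_d-(n+1)H_1\equiv\Lambda.
\end{align*}
If $k<m$, then
\[
1\geq\frac{g_{k+1}}{g_k}=\frac{n-d-1}{n+d+1}\cdot\frac{1+H_1H_{d+1}}{1-H_1H_{d+1}},
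\]
which is equivalent to $d+1\geq nH_1H_{d+1}$. If $k=m$, the latter inequality holds strictly because $d+1=n$.

Suppose $d\geq1$. Then $(d+2)H_d\geq H_1+nH_1H_dH_{d+1}$. The identity $H_1(1-H_dH_{d+1})=H_{d+1}-H_d$ yields
\[
\Lambda\geq n(H_n-H_{d+1})\geq0.
\]
The first inequality is strict if $k=m$, and the second is strict if $k<m$.

Suppose $d=0$. Then $n\geq3$ and $H_1^2\leq1/n$, so $H_n\geq H_2=2H_1/(1+H_1^2)\geq2nH_1/(n+1)$. Hence $\Lambda\geq[2n^2/(n+1)-(n+1)]H_1>0$.
\end{proof}

\textbf{Step 1: Large tie payments can be improved.} Let $v_{k+1,t}$ have equilibrium $z>0$. Suppose that $k$ maximizes $g_k$ there, that $d\geq1$, and that $t\geq r$. By \eqref{eq:t}, $0\leq y(z)\leq(1-2r)H_d<H_d$. Thus $(k,z')$ is implementable for $z'$ slightly above $z$, and Lemma~\ref{lem:slope} shows that it gives strictly more effort. Taking $t=1/2$ and $z=\bar z$ proves (ii).

\textbf{Step 2: A relaxed problem.} Consider all neutral schedules with $v(0)=0$ whose increments $a_k\geq0$ sum to one, ignoring the joint budget constraint. Proposition~\ref{prop:eq} still applies. A neutral feasible rule enters this class when we subtract $v(0)$ and divide by $v(n)-v(0)\leq1$. This preserves $z$ and weakly raises effort. It therefore suffices to attain the relaxed optimum with a rule of the stated form.

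Each spread is $q^m$ times a polynomial in $e^z$ of degree at most $m$ with nonnegative coefficients. Hence $z-r\ln(V_A/V_B)$ has slope at least $1-rm>0$. It vanishes at zero and equals $\bar z>0$ in equilibrium. The equilibrium $z$ is therefore positive and continuous in $a$, and a relaxed optimum exists. Fix one, with equilibrium $z$.

Let $R=\max_kR_k$. By \eqref{eq:E}, the optimal effort is at most $R(z)$. On $(0,\bar z]$ we have $y\leq0$, so Lemma~\ref{lem:slope} gives the continuous function $R$ a positive right derivative at every point. Thus $R$ is strictly increasing there. Since $R(\bar z)$ is attainable, $z\geq\bar z$.

If $z=\bar z$, then $v_{k+1,1/2}$ is optimal for a maximizer $k\geq m/2$ of $g_k$. Step 1 forces $d=0$, so this rule equals $v_{k+1,0}$ and we are done. Assume from now on that $z>\bar z$, so that $V_A>V_B$.

\textbf{Step 3: A supporting line.} Hold $z$ fixed and put $P_k=(\theta_k,\theta_{m-k})$, so that $V=(V_A,V_B)=\sum_ka_kP_k$. The linear program
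\[
\min\Big\{\sum_kb_k:\ b\geq0,\ \sum_kb_kP_k=V\Big\}
\]
has value one. Otherwise, rescaling a minimizer would give the same equilibrium $z$ and more effort. By duality, there is $\lambda\in\mathbb R^2$ with $L_k\equiv\lambda\cdot P_k\leq1$ for all $k$, and with $L_k=1$ whenever $a_k>0$. Since $(V_B,V_A)=\sum_ka_kP_{m-k}$, we have $\lambda\cdot(V_B,V_A)\leq1=\lambda\cdot V$. Hence $\lambda_1\geq\lambda_2$.

If $\lambda_1=\lambda_2$, every index in the support of $a$ maximizes $g$. Let $k$ be the largest maximizer. Then effort equals $R_k(z)$. Each support index $l$ has $\theta_{m-l}/\theta_l\geq e^{-dz}$, so $e^{-dz}\leq V_B/V_A<1$. Thus $d\geq1$ and $(k,z)$ is implementable. Some $v_{k+1,t}$ is therefore optimal, and Step 1 gives $t<r$.

\textbf{Step 4: The case $\lambda_1>\lambda_2$.} Now $L_k>L_{m-k}$ for $k>m/2$, so every support index is at least $m/2$. Suppose that $L_k=L_l=1$ with $m/2\leq k\leq l-2$. Write
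\[
L_i=\theta_i\big(\lambda_1+\lambda_2e^{(m-2i)z}\big).
\]
We show that $L_k,\ldots,L_l$ is positive and strictly log-concave. This implies $L_{k+1}>1$, a contradiction.

If $\lambda_2\leq0$, the bracket is concave in $i$ and positive on $[k,l]$, while $\theta_i$ is strictly log-concave. If $\lambda_2>0$, put $\pi_i=\lambda_2e^{(m-2i)z}/(\lambda_1+\lambda_2e^{(m-2i)z})$. Then
\[
\frac{L_{i-1}L_{i+1}}{L_i^2}
=\frac{i(m-i)}{i(m-i)+n}\,\big[1+4\pi_i(1-\pi_i)\sinh^2z\big].
\]
On $m/2\leq i<m$, both factors decrease strictly, since $\pi_i$ is decreasing and below $1/2$. Their product is at most one at $i=k$, so it is below one for $k<i<l$, as required.

The support of $a$ thus consists of one index, or two adjacent indices, at or above $m/2$. The rule is $v_{T,0}$ or a convex combination of $v_{T,0}$ and $v_{T+1,0}$, and so is feasible. \qed

\subsection{Proof of Lemma~\ref{lem:phi}}\label{app:phi}

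On $I_k=\{k/n\leq p\leq(k+1)/n\}$, we have $\phi=\binom mkp^{k+1}q^{n-k}$. Its logarithmic derivative in $z$ is $k+1-(n+1)p\in[-p,q]$, which proves (i).

On $I_k$, the function rises to a peak $\mu_k$ at $p=(k+1)/(n+1)$ and then falls. Let $\alpha(u)=(u+1)\ln(1+1/u)$, so that $-1/(2u^2)\leq\alpha'(u)<0$. At the common endpoint $p=k/n$ of $I_{k-1}$ and $I_k$, substitution gives
\[
\ln(\mu_k/\phi)=\alpha(k)-\alpha(n),\qquad
\ln(\mu_{k-1}/\phi)=\alpha(n-k)-\alpha(n).
\]
For $n/2\leq k\leq m$, it follows that $\mu_k\leq\mu_{k-1}$. Also $\alpha(k)-\alpha(n)\leq\frac1{2k}-\frac1{2n}\leq\frac1{2n}$, so $\phi\geq e^{-1/(2n)}\mu_k$ at this endpoint.

Take $z\geq0$ and $k=\lfloor np\rfloor$. If $p$ precedes the peak of $I_k$, then $k\geq n/2$. In that case $\phi(z)\geq e^{-1/(2n)}\mu_k$, and no later value exceeds $\mu_k$. Otherwise $\phi$ falls over the rest of $I_k$. If $k=m$, this finishes the proof. If $k<m$, then $\phi(z)\geq e^{-1/(2n)}\mu_{k+1}$, and no value beyond $I_k$ exceeds $\mu_{k+1}$. \qed

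\subsection{Proof of Lemma~\ref{lem:construct}}\label{app:construct}

For $z\geq0$, let $k=\lfloor np\rfloor$, $d=2k-m\geq0$, and $w(z)=e^{-dz}$. The function $w$ is nonincreasing and right-continuous.

\textbf{Step 1: An inequality at the binomial mode.} We claim that, for every real $N\geq n$,
\begin{equation}\label{eq:mode}
e^{Nz}\geq(N-1)(e^{dz}-1).
\end{equation}
Assume $dz>0$, since otherwise the right side is zero. Put $\xi=e^z$ and $j=m-k$, so that $m=d+2j$. From $p\geq k/n$ we obtain $\xi\geq k/(n-k)=1+(d-1)/(j+1)$. Bernoulli's inequality gives $\xi^{j+1}\geq d$. Because $\xi^i$ is convex in $i$, the average of $\xi,\ldots,\xi^m$ is at least the average of its middle $d$ terms. Thus
\[
\frac1m\sum_{i=1}^m\xi^i\geq\frac{\xi^{j+1}}d\sum_{i=0}^{d-1}\xi^i\geq\sum_{i=0}^{d-1}\xi^i.
\]
Multiplying by $\xi-1$ gives $(\xi^n-\xi)/(n-1)\geq\xi^d-1$. By convexity again, $(\xi^N-\xi)/(N-1)$ increases with $N$. This proves \eqref{eq:mode}.

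\textbf{Step 2: Choice of the rule.} Put $\sigma=\tau/(1-\tau)\leq1$. Let $z$ be the smallest point of $[\bar z,\infty)$ at which $s(z)\leq\max\{w(z),\sigma\}$. It exists because $s$ decreases continuously to zero and $w$ is right-continuous. We have
\[
s(z)=\max\{w(z),\sigma\}.
\]
If $z=\bar z$, this holds because $s(\bar z)=1$. Otherwise it follows by letting $z'\uparrow z$ in $s(z')>\max\{w(z'),\sigma\}\geq\max\{w(z),\sigma\}$. Hence $(k,z)$ is implementable, and $z-\bar z=r\ln(1/s)\leq\tau\ln(1/\sigma)$.

\textbf{Step 3: Effort.} Since $pq\,g_k=\phi(z)(1+w)$, equation \eqref{eq:R} can be written as
\[
E=\left(1+\frac1\kappa\right)\phi(z)\,\frac{1+w}{(1+s)(1+\varepsilon)},
\qquad \varepsilon=\frac{1/s-1}{1+e^{z/r}}.
\]
By \eqref{eq:mode} with $N=1/\tau$, we have $e^{z/r}\geq e^{z/\tau}\geq(1/w-1)/\sigma$. If $s=w$, this gives $\varepsilon\leq\sigma$. If $s=\sigma>w$, it gives $\varepsilon\leq w(1-\sigma)/(1-w)\leq w$. In both cases,
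\[
\frac{1+w}{(1+s)(1+\varepsilon)}\geq\frac1{1+\sigma}=1-\tau,
\]
which proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:whole}}\label{app:whole}

In a battle that never affects $f$, positive effort is strictly dominated for both players. Appendix~\ref{app:eq} applies to the remaining battles and gives a unique equilibrium. The players have a common gain $D_j$ from each battle, so \eqref{eq:sys} gives $z_j=\bar z$ in all remaining battles. Evaluate $p$ and $H_a$ at $\bar z$.

Let $\beta_k=\binom nkp^kq^{n-k}$, and let $f_k$ be the fraction of $k$-element sets with $f(S)=1$. By the chain rule, $\sum_jD_j$ is the derivative of $\sum_k\beta_kf_k$ in $p$. Therefore
\begin{equation}\label{eq:infl}
\frac{nE}{1+1/\kappa}=pq\sum_jD_j=\sum_{k=0}^n\beta_k(k-np)f_k.
\end{equation}
This is maximized by $f_k=\mathbf 1\{k>np\}$, which is FKL's optimal headstart rule.

Now let $f$ be neutral. Then $f_{n-k}=1-f_k$ and $f_0=0$, and $f_{n/2}=1/2$ if $n$ is even. For $k<n/2$ and $\ell=n-2k$, substituting for $f_{n-k}$ in \eqref{eq:infl} gives $f_k$ the coefficient
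\[
\beta_k(k-np)-\beta_{n-k}(n-k-np)=\tfrac12(\beta_k+\beta_{n-k})(nH_1H_\ell-\ell).
\]
It is nonnegative exactly when \eqref{eq:lead} holds.

Any two winning sets intersect. Otherwise, by monotonicity, a set and its complement would both win. The Erd\H{o}s--Ko--Rado theorem states that, for $1\leq k\leq n/2$, a pairwise intersecting family of $k$-element subsets of $\mathcal N$ has at most $\binom{n-1}{k-1}$ members. Hence $0\leq f_k\leq k/n$ for $k<n/2$. The proposed rule has $f_k=k/n$ when the coefficient is nonnegative and $f_k=0$ otherwise, so it maximizes every term. It is neutral by construction. Since $H_\ell/\ell$ is nonincreasing for $\ell>0$, the leads satisfying \eqref{eq:lead} form an initial interval, so the rule is also nondecreasing. It is therefore optimal.

The neutral rule $f(S)=\mathbf 1\{1\in S\}$ has $\sum_jD_j=1$. Optimal neutral effort is thus at least $pq(1+1/\kappa)/n>\Phi(\bar z)/n$. As $\kappa\to\infty$, we have $p\to1$ and $\max_k\theta_k\to1$. For each of the finitely many neutral decisive rules, $\sum_jD_j$ then tends to the number of $j$ with $f(\mathcal N\setminus\{j\})=0$. This is the number of winning singletons, which is at most one. The ratio of optimal neutral effort to $\Phi(\bar z)$ therefore tends to $1/n$. \qed

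\end{document}
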